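# Optimal Spectral Bounds for the Online Kernel Sparsification Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how large the dictionary of online kernel sparsification can be on i.i.d. data. The answer is an explicit function of the covariance eigenvalues, the sample size, the threshold, the bound on the kernel and the confidence level. Our upper and lower bounds match for every summable spectrum. The result is never worse than the determinant bound of Sun, Gomez and Schmidhuber by more than a constant factor, and it can be logarithmic in the sample size where that bound is vacuous. For a kernel bounded by one and threshold $\alpha$, the expected dictionary size exceeds the effective dimension by a factor of at most $O(\sqrt{\log(e/\alpha)})$, and this factor is attained. For bounded kernels with exponentially decaying spectrum we also find the leading constant, which is half the one previously known.

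## 1. Introduction

Online Kernel Sparsification (OKS; Engel et al., 2004) compresses a stream $\phi_1,\dots,\phi_n$ of feature vectors into a *dictionary* $\mathcal D_n$. A sample is accepted when its squared distance from the span of the current dictionary exceeds a threshold $\alpha>0$. The procedure takes $O(n|\mathcal D_n|^2)$ operations, so its cost depends on how many samples it accepts.

For i.i.d. samples whose covariance operator has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, Sun et al. (2012, Theorem 3) proved

$$
\mathbb P[|\mathcal D_n|\ge k]\le \alpha^{-k}\binom nk\,k!\sum_{i_1<\dots<i_k}\lambda_{i_1}\cdots\lambda_{i_k}. \tag{1}
$$

They deduced growth rates for polynomial and exponential decay. Li and Liao (2023) obtained the same rates for arbitrary streams in terms of the eigenvalues of the Gram matrix. The dictionary size is also at most a constant times the information gain (Srinivas et al., 2010), for which Janz et al. (2026) give sharp estimates. These bounds on $|\mathcal D_n|$ all measure the volume spanned by the accepted samples, and none exploits their random order. This leaves the following question:

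> For a given spectrum, what is the smallest bound on the dictionary size that holds with a given confidence?

We answer it up to universal constants. In particular, suppose $\|\phi\|^2\le\kappa$, where $\alpha<\kappa\le\infty$, and put

$$
a_i=\frac{\min\{n\lambda_i,\kappa\}}{\alpha},\qquad \ell_i(b)=\log(1+e^ba_i),\qquad h_i=1+\log_+\frac ni .
$$

We show that the worst-case expected size is of exact order

$$
\min\Big\{n,\ \inf_{b\ge1}\sum_i\min\Big\{\frac{\ell_i(b)}{b},\ \sqrt{\ell_i(b)},\ h_i\Big\}\Big\}. \tag{2}
$$

A volume argument gives the first entry of the inner minimum. The other two entries come from the order of arrival. The argument has three steps:

1. We bound the number of accepted samples in two ways. A determinant controls those far from a leading eigenspace, and a count of orderings controls those close to it.
2. We let the eigenspace grow with time, so that each eigenvalue is charged at the cheaper of the two rates. This gives the upper bound (Theorem 1).
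3. For every spectrum and confidence level we construct a distribution that attains the bound (Theorem 2).

Section 2 carries out the first step. Section 3 contains the other two and their consequences. Section 4 discusses the assumptions, related bounds and remaining questions.

## 2. Compatible Sub-sequences of a Random Sample

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. Fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\kappa\in(\alpha,\infty]$. Let $\mathcal P$ be the class of distributions on $\mathcal H$ with finite second moment such that $\|\phi\|^2\le\kappa$ almost surely and the ordered eigenvalues $\mu_i$ of $\mathcal C=\mathbb E[\phi\otimes\phi]$ satisfy $\mu_i\le\lambda_i$.

The samples $\phi_1,\phi_2,\dots$ are i.i.d. from some $P\in\mathcal P$. We write $\mathbf e_i$ for orthonormal eigenvectors corresponding to the $\mu_i$. Their closed span contains $\phi$ almost surely. Put $V_r=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_r\}$, and let $\Delta(v,U)$ denote the *squared* distance from $v$ to a subspace $U$.

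Following Sun et al. (2012), a sequence $v_1,\dots,v_k$ is *$\delta$-compatible* if $\Delta(v_j,\operatorname{span}\{v_1,\dots,v_{j-1}\})>\delta$ for all $j$. As they observed, its Gram determinant is then at least $\delta^k$, and all its sub-sequences are $\delta$-compatible.

### 2.1. A Bound from the Gram Determinant

The first lemma is a generating-function version of (1) that also uses the norm bound.

**Lemma 1** *Let $\psi_t$ be the component of $\phi_t$ orthogonal to $V_r$, and let $Z$ be the length of a longest $\delta$-compatible sub-sequence of $\psi_1,\dots,\psi_m$. For every $z>0$,*

$$
\mathbb E\Big[\Big(\frac{1+z\delta}{e}\Big)^{Z}\Big]\le\prod_{i>r}\big(1+z\min\{m\lambda_i,\kappa\}\big).
$$

**Proof.** Let $G$ be the Gram matrix of such a sub-sequence. Expanding in principal minors gives $\det(I+zG)\ge(1+z\delta)^Z$.

Let $\mathcal I=\{i>r:m\lambda_i>\kappa\}$, a finite set, and let $\mathcal J$ contain the other indices above $r$. Splitting by coordinates, write $G=\sum_{i\in\mathcal I}G^{(i)}+G'$. Here $G^{(i)}$ has rank at most one and trace $\kappa x_i$, where $\sum_i x_i\le Z$.

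For positive semi-definite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Also $1+z\kappa x_i\le(1+z\kappa)e^{x_i}$. Therefore

$$
(1+z\delta)^Z\le e^Z\prod_{i\in\mathcal I}(1+z\kappa)\cdot\det(I+zG').
$$

The matrix $G'$ is a principal submatrix of the Gram matrix $G''$ of the $\mathcal J$-components of all $m$ samples, so $\det(I+zG')\le\det(I+zG'')$.

By the Cauchy–Binet formula, a principal $k\times k$ minor of $G''$ is a sum, over $k$-subsets $S\subset\mathcal J$, of squared determinants of $(\langle\phi_t,\mathbf e_i\rangle)_{t,\,i\in S}$. The rows are independent and $\mathbb E[\langle\phi,\mathbf e_i\rangle\langle\phi,\mathbf e_j\rangle]=0$ for $i\ne j$. Each square thus has mean $k!\prod_{i\in S}\mu_i$, and

$$
\mathbb E\det(I+zG'')=\sum_kz^k\binom mk k!\sum_{|S|=k}\prod_{i\in S}\mu_i\le\prod_{i\in\mathcal J}(1+zm\lambda_i).\qquad∎
$$

### 2.2. A Bound from the Order of Arrival

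Vectors near a low-dimensional subspace can form a long compatible sequence, but only in a few orders. The proof applies backwards analysis (Seidel, 1993) to ridge leverage scores (El Alaoui and Mahoney, 2015).

**Lemma 2** *If $v_1,\dots,v_k$ lie within squared distance $\delta$ of a subspace of dimension at most $r$, then at most $(2r+2\delta k)^k$ of their $k!$ orderings are $1$-compatible.*

**Proof.** Take any subfamily, with Gram matrix $G$. Call a member *exposed* if its squared distance from the span of the other members exceeds $1$. If member $j$ is exposed, then

$$
1/[(I+G)^{-1}]_{jj}=\min_{c:\,c_j=1}c^\top(I+G)c>2,
$$

so $[G(I+G)^{-1}]_{jj}>1/2$.

By the Eckart–Young theorem, the eigenvalues of $G$ after the $r$-th sum to at most $\delta k$. Hence $\operatorname{tr}G(I+G)^{-1}\le r+\delta k$, and at most $2r+2\delta k$ members are exposed. Now build a compatible ordering from its last position to its first. Each choice must be exposed among the vectors that remain. ∎

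A first-moment argument, like the one for increasing sub-sequences (Hammersley, 1972), turns this into a bound that does not involve the lengths of the samples.

**Lemma 3** *Let $U,V$ be fixed finite-dimensional subspaces with $\dim V\le r$, and let $q=\mathbb P[\Delta(\phi,U)>1]$. Consider sub-sequences of $\phi_1,\dots,\phi_m$ whose members satisfy $\Delta(\phi_t,U+V)\le\delta$ and whose components orthogonal to $U$ are $1$-compatible. Their maximal length $Y$ satisfies, for $x>0$,*

$$
\mathbb E[x^Y]\le\exp(r/\delta+2e\delta xmq).
$$

**Proof.** Fix $k$ indices. For them to qualify, all $k$ samples must satisfy $\Delta(\phi_t,U)>1$ and $\Delta(\phi_t,U+V)\le\delta$. This event is symmetric in the samples and has probability at most $q^k$. By exchangeability and Lemma 2, applied in $U^\perp$, the indices qualify with probability at most

$$
q^k\frac{(2r+2\delta k)^k}{k!}=(2\delta q)^k\frac{(r/\delta+k)^k}{k!}\le e^{r/\delta}(2e\delta q)^k .
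$$

Multiplying by $\binom mkx^k$ and summing over $k\ge0$ gives $\mathbb E[x^Y]\le e^{r/\delta}(1+2e\delta xq)^m$. ∎

## 3. The Worst-Case Size of the Dictionary

Recall $a_i$, $\ell_i=\ell_i(b)$ and $h_i$ from the introduction. For $1\le\theta\le b$, set $w=e^{\theta-1}$ and

$$
f_i=\min\Big\{\frac{\ell_i}{b},\ w\sqrt{\ell_i},\ wh_i\Big\},\qquad F=F(\theta,b)=\sum_if_i .
$$

The dictionary size at confidence $1-e^{-u}$ is described by

$$
\Phi(u)=\min\Big\{n,\ \inf_{1\le\theta\le b}\Big(F(\theta,b)+\frac u\theta\Big)\Big\}.
$$

At $u=0$ the best choice is $\theta=1$. Thus $\Phi(0)$ is the quantity (2), and $\Phi(0)\le\Phi(u)\le\Phi(0)+u$.

In the proofs we write $N=|\mathcal D_n|$. Unless stated otherwise, we rescale so that $\alpha=1<\kappa$, which leaves the $a_i$ unchanged.

### 3.1. The Upper Bound

**Theorem 1** *There is a universal constant $C$ such that, for all $P\in\mathcal P$, $n\ge1$ and $u\ge1$,*

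$$
\mathbb P\big[|\mathcal D_n|>C\,\Phi(u)\big]<e^{-u}.
$$

**Proof.** Fix $1\le\theta\le b$, and put $\varepsilon=e^{-\theta/2}/100$ and $v=3u$.

*Epochs.* Let $r_*$ be the largest $i$ with $f_i=wh_i$, or $0$ if there is none. It is finite because $\ell_i\to0$. Since $f_i$ is non-increasing, $wr_*h_{r_*}\le F$, where the left side is read as $0$ if $r_*=0$.

Let $b_j=2^jb$, and let $J$ be the least $j\ge0$ with $\ell_1\le wb_j^2$. For $0\le j\le J$ define

$$
n_j=ne^{b-b_j},\qquad r_j=\max\big\{r_*,\ \#\{i:\ell_i>wb_j^2\}\big\},
$$

and put $n_{J+1}=0$. *Epoch* $j$ consists of the integer times in $(n_{j+1},n_j]$. For $t$ in epoch $j$, let $V(t)=V_{r_j}$. These spaces increase with $t$, and $r_J=r_*$. We claim that

$$
w\sum_{j<J}b_j(r_j-r_*)+\sum_{j\le J}\sum_{i>r_j}\frac{\ell_i}{b_j}\le4F. \tag{3}
$$

Indeed, each $i>r_*$ contributes $\sum_{j\le J}\min\{wb_j,\ell_i/b_j\}$ to the left side. Summing geometric series bounds this by $\min\{2\ell_i/b,\,4\sqrt{w\ell_i}\}\le4f_i$.

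*Blocks.* Cut each epoch into blocks from left to right. A block starting at time $\sigma$ contains the times of that epoch in $[\sigma,(1+\varepsilon)\sigma]$. Let $\sigma(t)$ be the start of the block containing $t$. Call a block *late* if $\sigma>r_*$. The other blocks together contain at most $2r_*\le2F$ times.

Within an epoch, successive starts have ratio greater than $1+\varepsilon\ge e^{\varepsilon/2}$. So epoch $j<J$ has at most $3b_j/\varepsilon$ blocks. If $1\le r_*<n$, then an epoch meeting $(r_*,n]$ has $j\le b_j-b<\log(n/r_*)$. There are at most $h_{r_*}$ such epochs, and hence at most $3h_{r_*}/\varepsilon$ late blocks.

Let $R$ be the sum of $\dim V(\sigma)$ over the late blocks. By (3),

$$
\frac R\varepsilon\le\frac3{\varepsilon^2}\Big(r_*h_{r_*}+\sum_{j<J}b_j(r_j-r_*)\Big)\le\frac{15F}{\varepsilon^2w}\le5\cdot10^5F. \tag{4}
$$

Every non-negative, non-increasing sequence $x_1,\dots,x_n$ also satisfies

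$$
\sum_t(x_{\sigma(t)}-x_t)\le\varepsilon\sum_{s<n}s(x_s-x_{s+1})\le\varepsilon\sum_tx_t, \tag{5}
$$

because at most $\varepsilon s$ times follow $s$ in its block.

*Three types of acceptance.* Let $U_t=\operatorname{span}\mathcal D_{t-1}$ and

$$
A_t=\{\phi:\Delta(\phi,U_t)>1\},\qquad B_t=\{\phi\in A_t:\Delta(\phi,U_t+V(t))>\varepsilon\}.
$$

Both sets are determined before time $t$ and shrink as $t$ grows. Put $Q=\sum_tP(A_t)$. An accepted sample $\phi_t$ has

- type 1 if $\phi_t\in B_t$;
- type 2 if $\phi_t\in B_{\sigma(t)}\setminus B_t$;
- type 3 if $\phi_t\notin B_{\sigma(t)}$ and its block is late.

With $N_1,N_2,N_3$ the corresponding counts, $N\le2F+N_1+N_2+N_3$.

*Type 1.* In epoch $j$, the components orthogonal to $V_{r_j}$ of the type 1 samples are $\varepsilon$-compatible. Apply Lemma 1 with $m=\lfloor n_j\rfloor$ and $z=100e^{1+b_j}$, so that $(1+z\varepsilon)/e\ge e^{b_j/2}$.

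If $n\lambda_i\le\kappa$, the $i$-th factor in the lemma is at most $1+300e^ba_i\le e^{300\ell_i}$. If $n\lambda_i>\kappa$, it is at most $1+z\kappa\le e^{b_j+300\ell_i}$. Indices of the second kind have $\ell_i=\ell_1$, so they can exceed $r_j$ only when $j=J$. They also have $a_i>1$, hence $f_i\ge1$, so there are at most $F$ of them.

By Markov's inequality, except with probability $e^{-(j+1)v}$, the type 1 count in epoch $j$ is at most

$$
\frac{600}{b_j}\sum_{i>r_j}\ell_i+2F\,\mathbb I[j=J]+\frac{2(j+1)v}{b_j}.
$$

Sum over $j$ and use (3). Except with probability $2e^{-v}$,

$$
N_1\le2402F+8v/\theta. \tag{6}
$$

*Type 2.* If adapted events have conditional probabilities $\pi_t$ and $X$ of them occur, successive conditioning gives $\mathbb E\exp(sX-(e^s-1)\sum_t\pi_t)\le1$ for every real $s$.

Apply this first to all acceptances, with $s=-1$. Then apply it to the type 2 acceptances, with $s=\theta/2$. In the latter case $\pi_t\le P(B_{\sigma(t)})-P(B_t)$, so $\sum_t\pi_t\le\varepsilon Q$ by (5). Except with probability $2e^{-v}$,

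$$
Q\le2N+2v,\qquad \tfrac\theta2N_2\le0.01\,Q+v. \tag{7}
$$

*Type 3.* In a late block starting at $\sigma$, the type 3 samples lie in $A_\sigma\setminus B_\sigma$. They are therefore within squared distance $\varepsilon$ of $U_\sigma+V(\sigma)$. Since they are accepted, their components orthogonal to $U_\sigma$ are $1$-compatible.

Apply Lemma 3 to each late block, conditionally on the past, with $\delta=\varepsilon$ and $x=e^{\theta/2}$. Successive conditioning gives

$$
\mathbb E\exp\Big(\tfrac\theta2N_3-\frac R\varepsilon-\frac{2e}{100}\sum_tP(A_{\sigma(t)})\Big)\le1.
$$

By (5) the last sum is at most $1.01\,Q$. So, except with probability $e^{-v}$,

$$
\tfrac\theta2N_3\le R/\varepsilon+0.06\,Q+v. \tag{8}
$$

*Conclusion.* Equations (4), (7) and (8) give $N_2+N_3\le10^6F+0.28N+5v/\theta$. Together with (6), this yields $N\le2\cdot10^6(F+u/\theta)$, except with probability $5e^{-3u}<e^{-u}$. Let $(\theta,b)$ approach the infimum and use $N\le n$. ∎

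### 3.2. A Matching Lower Bound

Now fix any orthonormal sequence $\mathbf e_i$. We construct finitely supported distributions with $\|\phi\|^2\le\kappa$ and

$$
\mathcal C\preceq\sum_i\frac{a_i}{n}\,\mathbf e_i\otimes\mathbf e_i. \tag{9}
$$

Since $a_i/n\le\lambda_i$, they belong to $\mathcal P$. Any unassigned probability is placed on the zero vector.

For $x\ge0$ let $d(x)=\sum_i\min\{1,e^xa_i\}$. An *$x$-reservoir* is a finite index set $S$ with $a(S):=\sum_{i\in S}a_i\ge e^{-x}$. To *draw from* $S$ is to choose $i\in S$ with probability $a_i/a(S)$.

A set of indices contributing at least $2g$ to $d(x)$ contains $g$ disjoint $x$-reservoirs. To find them, collect terms greedily into groups with sums in $[1,2)$.

We use two elementary facts. First, $m!/(m-g)!\ge(m/e)^g$ for $g\le m$. Second,

$$
0\le X\le g\ \text{ and }\ \mathbb EX\ge g/6\quad\Longrightarrow\quad\mathbb P[X\ge g/12]\ge1/11. \tag{10}
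$$

The first construction is an occupancy scheme of the kind studied by Karlin (1967). Put $\beta=\min\{2,\kappa\}>1$.

**Lemma 4** *Let $1\le g\le n$ be an integer with $d(x)\ge2g$. Some finitely supported $P\in\mathcal P$ has $\mathbb P[N\ge g]\ge e^{-(x+3)g}$. If $x=0$, it also has $\mathbb P[N\ge g/12]\ge1/11$.*

**Proof.** Take $g$ disjoint $x$-reservoirs. Select each with probability $p=e^{-x}/(2n)$, draw $i$ from it, and output $\sqrt\beta\,\mathbf e_i$. Then (9) holds, and the first sample from each reservoir is accepted. Every reservoir is selected exactly once with probability

$$
\frac{n!}{(n-g)!}\,p^g(1-gp)^{n-g}\ge(np/e)^ge^{-2gpn}\ge e^{-(x+3)g}.
$$

If $x=0$, each reservoir appears with probability at least $1-e^{-1/2}>1/6$, and (10) applies. ∎

The second construction lets a single large eigenvalue cause many acceptances. It combines geometrically growing vectors, familiar from lower bounds for online row sampling (Cohen et al., 2016), with the counting of records (Rényi, 1962).

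**Lemma 5** *Let $b\ge1$ and let $H\ge1$ be an integer. Let $L_i$, $i\in\mathcal I$, be positive integers with finite sum $g\ge1$, and put $M_i=L_i2^{L_i/H}$ and $\rho_i=25M_i^2e^b$. Suppose that*

a) *there are $g$ disjoint $b$-reservoirs avoiding $\mathcal I$;*

b) *$\rho_i^{2L_i}\le a_i$ for all $i\in\mathcal I$;*

c) *$\sum_iM_i\le n/4$.*

*Then some finitely supported $P\in\mathcal P$ has $\mathbb P[N\ge g/2]\ge(8e^3H)^{-g}$. If $H=1$, it also has $\mathbb P[N\ge g/12]\ge1/11$.*

**Proof.** *The distribution.* Ladder $i$ has rungs $(i,j)$ for $1\le j\le L_i$. Give each rung its own reservoir $S_{ij}$, the *scale* $s_{ij}=\lfloor(L_i-j)/H\rfloor$, and the probability $p_{ij}=2^{s_{ij}}/n$. Then $\sum_jp_{ij}\le M_i/n$, so the total probability is at most $1/4$. When rung $(i,j)$ is selected, draw $m$ from $S_{ij}$ and output

$$
\rho_i^{j/2}\mathbf e_i+y_i\mathbf e_m,\qquad y_i^2=\frac{e^{-b}}{2M_i}.
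$$

Its squared norm is at most $\rho_i^{2L_i}\le a_i\le\kappa$. To verify (9), use $(v+v')\otimes(v+v')\preceq2v\otimes v+2v'\otimes v'$. Coordinate $i$ receives at most $2M_i\rho_i^{L_i}/n\le a_i/n$. Coordinate $m\in S_{ij}$ receives $2p_{ij}y_i^2a_m/a(S_{ij})\le a_m/n$.

*Records are accepted.* Call ladder $i$ *sparse* if it supplies at most $12M_i$ of the $n$ samples. A sample from rung $(i,j)$ is a *record* if all earlier samples of that ladder came from lower rungs. Given a record $\phi$ of a sparse ladder, set

$$
\xi=\mathbf e_i-\sum_m\frac{\rho_i^{j(m)/2}}{y_i}\mathbf e_m.
$$

Here $m$ ranges over the distinct reservoir indices used earlier by ladder $i$, and $j(m)<j$ is the rung that owns $m$. The vector $\xi$ is orthogonal to every earlier sample, because different ladders use disjoint coordinates. Moreover,

$$
\langle\xi,\phi\rangle^2=\rho_i^j,\qquad\|\xi\|^2\le1+24M_i^2e^b\rho_i^{j-1}<\rho_i^j.
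$$

So $\phi$ has squared distance greater than $1$ from the span of all earlier samples, and it is accepted.

*The case $H=1$.* The rungs $j,\dots,L_i$ have total probability at least $1/n$, and rung $j$ carries more than half of it. Thus rung $j$ produces a record with probability at least $(1-e^{-1})/2$. By Markov's inequality, the ladder fails to be sparse with probability at most $1/12$. Each rung therefore contributes an acceptance with probability at least $1/6$, and (10) applies.

*General $H$.* Let $T_s$ be the set of integers in $(n2^{-s-1},n2^{-s}]$, and let $g_s$ be the number of rungs of scale $s$. We have $g_s2^s/n\le1/4$. Hence, whenever $g_s\ge1$,

$$
|T_s|\ge n2^{-s-1}-1\ge n2^{-s-2}\ge g_s.
$$

A *schedule* assigns distinct times $\tau_{ij}\in T_{s_{ij}}$ to the rungs, increasing along each ladder. The order between different scales is automatic, and a ladder has at most $H$ rungs of each scale. There are therefore at least $H^{-g}\prod_s(|T_s|/e)^{g_s}$ schedules.

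Let $E_\tau$ be the event that every rung first appears at its scheduled time. These events are disjoint. Since $p_{ij}\tau_{ij}\le1$,

$$
\mathbb P[E_\tau]=\prod_{i,j}p_{ij}\prod_{t\text{ unscheduled}}\Big(1-\sum_{\tau_{ij}>t}p_{ij}\Big)\ge e^{-2g}\prod_{i,j}p_{ij}.
$$

As $|T_{s_{ij}}|\,p_{ij}\ge1/4$, their union has probability at least $(4e^3H)^{-g}$.

On $E_\tau$, every rung produces a record. Conditioning on $E_\tau$ multiplies the probability of a rung at an unscheduled time by at most $4/3$. So ladder $i$ supplies at most $L_i+4M_i/3\le3M_i$ samples in conditional expectation, and it is sparse with conditional probability at least $3/4$. By Markov's inequality, with conditional probability at least $1/2$ the sparse ladders contain at least $g/2$ rungs. Hence $\mathbb P[N\ge g/2]\ge\frac12(4e^3H)^{-g}\ge(8e^3H)^{-g}$. ∎

These two constructions suffice for every spectrum.

**Theorem 2** *For every $u\ge3$ and every integer $1\le k\le\Phi(u)/2500$, there is a finitely supported $P\in\mathcal P$ with*

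$$
\mathbb P\big[|\mathcal D_n|\ge k\big]>e^{-u}.
$$

In other words, apart from rounding and a universal factor, no bound valid on $\mathcal P$ can improve Theorem 1.

**Proof.** Put $g=12k\le n/100$, $\theta=\max\{1,u/(6g)\}$ and $H=\lceil w^2\rceil$. Note that $u/\theta\le6g$. If $\theta=1$, then $H=1$ and $1/11>e^{-u}$. If $\theta>1$, then both $e^{-(\theta+3)g}$ and $(8e^3H)^{-g}$ exceed $e^{-6\theta g}=e^{-u}$.

Lemma 4 thus proves the theorem if $\theta=1$ and $d(0)\ge2g$, or if $\theta>1$ and $d(\theta)\ge2g$. Since $d(1)\le e\,d(0)$, in the remaining cases

$$
d(0)<2g,\qquad d(\theta)<6g.
$$

We show that Lemma 5 then applies.

More than $6g$ of the $\lambda_i$ are positive. Otherwise, letting $b\to\infty$ would give $\Phi(u)\le12g<2500k$. The function $d$ is continuous and tends to the number of positive $\lambda_i$, so we can choose $b\ge\theta$ with $d(b)=6g$.

Call $i$ *large* if $a_i\ge e^b$. Fewer than $2g$ indices are large. The others contribute at least $4g$ to $d(b)$, so they contain $g$ disjoint $b$-reservoirs. They also satisfy $\ell_i/b\le3\min\{1,e^ba_i\}$, so they contribute at most $18g$ to $F$.

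If $\sum_{i\text{ large}}\lfloor f_i/60\rfloor<g$, then

$$
\Phi(u)\le18g+60(g+2g)+6g=2448k,
$$

contrary to the hypothesis. We can therefore choose a set $\mathcal I$ of large indices and integers $1\le L_i\le f_i/60$ with sum $g$. Condition a) holds.

For b), note that $\log H\le2b$ and $\log L_i\le\log H+L_i/H$. These give $\log\rho_i\le9b+4L_i/H$. Hence

$$
2L_i\log\rho_i\le18bL_i+\frac{8L_i^2}{w^2}\le\Big(\frac{18}{60}+\frac8{3600}\Big)\ell_i\le\frac{\ell_i}3\le\log a_i,
$$

where the last step uses $a_i\ge e^b\ge e$.

For c), an index with $L_i\le H$ has $M_i\le2L_i$. Suppose instead that $L_i>H$, and put $x=h_i/60$. From $w^2<L_i\le wx$ we get $1\le w<x$, $L_i\le x^2$ and $L_i/H\le x$. Since $h_i>60$,

$$
M_i\le x^22^x\le e^{h_i/20}\le\sqrt{n/i}.
$$

There are at most $g$ such indices, so $\sum_iM_i\le2g+2\sqrt{ng}\le n/4$. ∎

**Remark 1** *Suppose the right side of (1) is at most $e^{-u}$ for some $k\ge1$ and $u\ge3$. Then Theorem 2 forces $\Phi(u)<2500k$. So Theorem 1 recovers every such consequence of (1), up to a universal factor in the dictionary size.*

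### 3.3. The Expected Size

Let $d_n=\sum_i\min\{1,n\lambda_i/\alpha\}$, which equals $d(0)$. It is within a factor of two of the effective dimension $\sum_i\lambda_i/(\lambda_i+\alpha/n)$. The symbols $\asymp$ and $\lesssim$ hide universal constants.

**Corollary 1** *We have $\sup_{P\in\mathcal P}\mathbb E|\mathcal D_n|\asymp\Phi(0)$. If $d_n>0$, then*

$$
\min\{n,d_n\}\le\Phi(0)\lesssim d_n\min\Big\{\sqrt{\log(e+a_1)},\ \log\Big(e+\frac n{d_n}\Big)\Big\}. \tag{11}
$$

Since $a_1\le\kappa/\alpha$, every kernel bounded by one satisfies $\mathbb E|\mathcal D_n|\lesssim d_n\sqrt{\log(e/\alpha)}$ for $\alpha<1$.

**Proof.** Concavity gives $\ell_i\ge b\min\{1,a_i\}$, hence $f_i\ge\min\{1,a_i\}$. This is the left side of (11).

For the right side take $\theta=b=1$. Indices with $a_i<1$ contribute at most $ed_n$. The remaining $r\le d_n$ indices contribute at most $r\sqrt{\log(1+ea_1)}$. They also contribute at most $\sum_{i\le r}h_i\le r(2+\log_+(n/r))$, which is increasing in $r$.

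If $\Phi(0)\ge1$, integrating Theorem 1 with $\Phi(u)\le\Phi(0)+u$ gives $\mathbb EN\lesssim\Phi(0)$. If $\Phi(0)<1$, then $d_n<1$, and $\mathbb EN\le n\mathbb E\|\phi\|^2\le d_n\le\Phi(0)$.

The lower bound follows from Theorem 2 with $u=3$ when $\Phi(0)\ge2500$. Otherwise $\Phi(0)\le2500\min\{1,d_n\}$. In that case, giving $\sqrt\beta\,\mathbf e_i$ the probability $\min\{1,a_i\}/(2n\max\{1,d_n\})$ yields $\mathbb P[N\ge1]\ge\min\{1,d_n\}/3$. ∎

Both factors on the right of (11) are needed, even for a spectrum with a single gap.

**Corollary 2** *Let $\kappa=1$, $\alpha\le1/e$ and $1\le r\le n/e$. Suppose the first $r$ of the $\lambda_i$ equal $1/(2r)$, the next $n$ equal $\alpha r/n^2$, and the rest vanish. Then*

$$
\sup_{P\in\mathcal P}\mathbb E|\mathcal D_n|\asymp rX,\qquad X=\min\Big\{\sqrt{\log(1/\alpha)},\ \log(n/r)\Big\}.
$$

**Proof.** Here we keep the original scale. The nonzero $a_i$ are $1/\alpha$ and $r/n$, and $d_n=2r$. The upper bound follows from (11).

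For the lower bound, note that $rX\le n$ and take $\theta=1$. If $b\le X$, then $f_i\ge X$ for every $i\le r$. If $b>X$, then each of the next $n$ indices satisfies, by concavity,

$$
\frac{\ell_i}b\ge\frac12\min\Big\{1,\frac{e^{b/2}r}{n}\Big\}\ge\frac{rX}{2n}.
$$

The right side is less than $1$, so it also bounds $\sqrt{\ell_i}$ and $h_i$ from below. In both cases $F\ge rX/2$. ∎

**Remark 2** *For this spectrum the right side of (1) exceeds $1$ when $1\le k<r$. For $r\le k\le n$, keeping only the products that contain all $r$ large eigenvalues shows that it is at least $(n/(2r\alpha))^r(r/(ek))^k$. For $r\le\sqrt n$ and large $n$ this gives the following orders.*

| Threshold $\alpha$ | Size needed for (1) to be non-trivial | Worst-case expected size |
|---|---|---|
| constant | at least $r\log n/\log\log n$ | $r$ |
| $1/n$ | at least $r\log n/\log\log n$ | $r\sqrt{\log n}$ |
| $e^{-n^2}$ | trivial for all $k\le n$ | $r\log n$ |

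*The first row uses the norm bound. By (11), the other two remain valid with $\kappa=\infty$.*

For bounded kernels with rapidly decaying spectrum, the leading constant can be identified.

**Corollary 3** *Fix $\alpha<\kappa<\infty$ and a nonzero spectrum with $d_{2t}/d_t\to1$ as the real parameter $t$ tends to infinity. Then*

$$
\sup_{P\in\mathcal P}\mathbb E|\mathcal D_n|=(1+o(1))\,d_n,
$$

*and a single distribution, independent of $n$, attains this asymptotic.*

**Proof.** By monotonicity, the hypothesis gives $d_{ct}/d_t\to1$ for every $c>0$. Apply Lemma 1 with $r=0$, $m=n$, $\delta=1$ and $z=e^b$, where $b>1$. Jensen's inequality gives

$$
(b-1)\,\mathbb EN\le\sum_i\ell_i(b)\le\log(1+e^b\kappa)\,d_{e^bn}.
$$

Divide by $(b-1)d_n$, let $n\to\infty$, and then let $b\to\infty$.

For the converse, give $\sqrt\beta\,\mathbf e_i$ the probability $c\lambda_i$, where $c=\min\{1/2,1/\sum_i\lambda_i\}$. For every $x>0$, concavity gives

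$$
\mathbb EN\ge\sum_i(1-e^{-cn\lambda_i})\ge(1-e^{-x})\,d_{cn/x}.
$$

Divide by $d_n$, let $n\to\infty$, and then let $x\to\infty$. ∎

**Remark 3** *For $\lambda_i=\gamma^{-i}$ with $\gamma>1$, Corollary 3 gives $(1+o(1))\log n/\log\gamma$. The corresponding bounds of Sun et al. (2012) and Li and Liao (2023) have leading term $2\log n/\log\gamma$. For $\lambda_i=i^{-(1+p)}$ and fixed $\alpha$, both $d_n$ and $\sum_i\ell_i(1)$ have order $n^{1/(1+p)}$. In that case Corollary 1 shows that the rate of Sun et al. cannot be improved.*

## 4. Discussion

Theorems 1 and 2 identify, up to constants, what the spectrum and the norm bound imply about the size of the OKS dictionary. We close with comments on the assumptions, on related bounds, and on what the result leaves undecided.

### 4.1. On the Assumptions

No regularity of the eigenvalues or eigenfunctions is required. The convergence of the empirical spectrum assumed by Sun et al. (2012) is also unnecessary. The classical Cauchy–Binet computation in Lemma 1 gives their formula for the expected Gram determinant directly, so (1) holds throughout $\mathcal P$.

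When $\kappa=\infty$, Theorem 2 remains true, apart from finite support, if the eigenvalues must equal $\lambda_i$ exactly. Let $\Lambda=\sum_i\lambda_i\mathbf e_i\otimes\mathbf e_i$. Our constructions satisfy $\mathcal C\preceq\Lambda$. With probability $\eta$, replace a sample by a centered Gaussian with covariance $(\Lambda-(1-\eta)\mathcal C)/\eta$. The resulting covariance is $\Lambda$, and the probability of any event changes by at most $n\eta$, which can be made arbitrarily small.

### 4.2. Comparison with Related Bounds

The population information gain $\sum_i\log(1+n\lambda_i/\alpha)$ charges each large eigenvalue its full logarithm, whereas the effective dimension charges a constant. Corollary 2 shows that neither gives the worst-case order for OKS. The first can be too large, and the second too small, by an unbounded factor.

Random arrival is known to help in online spectral approximation (Gohda and Kakimura, 2019). A square root of a logarithm also occurs in Epperly's (2026) bound of $O(r/\epsilon+r\sqrt{\log r})$ pivots for randomly pivoted Cholesky. Those results concern different selection rules and are not used here. For OKS, a particular difficulty is that a sample is tested only against previously *accepted* samples, a set that itself depends on the order. Lemma 3 handles this by controlling all sub-sequences at once.

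### 4.3. On What Remains Open

The constants in Theorems 1 and 2 are far apart, and we have not tried to optimize them. Corollary 3 closes the gap for the expectation when the kernel is bounded and $d_n$ varies slowly. We do not know the leading constant for polynomial decay.

The lower bound is a worst-case statement, and its distribution may depend on $n$, $\alpha$ and $u$. A particular kernel and input distribution can produce a much smaller dictionary. By Theorem 2, any bound that detects this must use information beyond the eigenvalues and the norm bound.
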